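# Continuity of Possibilistic Answer Sets in the Rule Weights is Undecidable under Strong Disjunction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Possibilistic Answer Set Programming (PASP) attaches a certainty weight to each rule. Bauters, Schockaert, De Cock and Vermeir proposed a semantics in which weak evidence no longer overturns a default conclusion outright. We determine how far this gradual behaviour extends, by asking whether a consistent answer set can be chosen as a continuous function of the weights. For normal programs and programs with weak disjunction, a 1-Lipschitz choice exists as soon as the program is consistent when the variable weights equal 1/2. With a single strongly disjunctive rule, the question is undecidable for finite propositional programs. This holds for arbitrarily small perturbations of three weights, without constraint rules or classical negation. If constraint rules are allowed, two weights suffice, and no computable function of the program size bounds the Lipschitz constant that may be needed. Negation-as-failure and a second weight are both necessary for undecidability: the problem is NEXP-complete without the former and PSPACE-complete without the latter.

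## 1 Introduction

Answer set programming (ASP) describes the solutions of a problem as the stable models of a set of rules. In possibilistic ASP (PASP), each rule carries a weight that limits the certainty of its conclusion. Such weights are usually rough estimates, so one would like a small revision of the weights to require only a small revision of the conclusions.

The semantics of Nicolas et al. (2006) does not behave in this way. Bauters et al. (2015) motivate their alternative with a traveller whose passport may be invalid:

$$w:\ \mathit{invalid}\leftarrow \qquad\qquad 1:\ \mathit{airport}\leftarrow \mathit{not}\ \mathit{invalid}.$$

Under the older semantics, the certainty of *airport* falls from 1 to 0 as soon as $w$ is positive. Under theirs it equals $1-w$. They extend their semantics to a *strong* disjunction $a;b$ (one of the disjuncts is certain) and a *weak* disjunction $a\vee b$ (the disjunction itself is certain). They also prove that weights leave the complexity of brave and cautious reasoning unchanged for normal and strongly disjunctive programs, although there may now be a continuum of answer sets.

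They state no general result on how answer sets vary with the weights. The following program shows that the choice of disjunction matters. One of two pumps is faulty, and each has a sensor that provides some evidence:

$$1:\ f_1;f_2\leftarrow\qquad\quad w_1:\ f_1\leftarrow\qquad\quad w_2:\ f_2\leftarrow .$$

The candidate answer sets are $\{f_1^{1},f_2^{w_2}\}$ and $\{f_1^{w_1},f_2^{1}\}$. Only the first is an answer set at $(w_1,w_2)=(1,0)$, and only the second at $(0,1)$. As the evidence moves along the segment between these points, our beliefs must jump. With $f_1\vee f_2$ in place of $f_1;f_2$, no jump is needed.

One might hope for a criterion that identifies the programs in which jumps can be avoided, or at least for a bound on the sensitivity of those programs. Our first contribution rules out the criterion. Whether jumps can be avoided is undecidable, even with one disjunctive rule and three weights that vary arbitrarily little. In classical ASP, by comparison, consistency with a bounded number of disjunctive rules is in NP (de Haan and Szeider 2013).

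Our second contribution rules out the bound. Some programs with two variable weights and constraint rules allow a Lipschitz choice of answer sets, but the constants they need have no computable bound in terms of their size. We also show that the problem becomes decidable when strong disjunction, negation-as-failure or the second weight is removed. Table 1 in Section 5 summarizes the results.

Section 2 gives the background. Section 3 defines the problem and solves it for weak disjunction. Section 4 contains the two main constructions, and Section 5 treats the remaining decidable cases. Related work and conclusions follow in Sections 6 and 7. The longer proofs are in the appendix.

## 2 Background

### 2.1 Possibilistic Answer Set Programming

We use the semantics of Bauters et al. (2015). Fix a finite set of atoms. A *possibility distribution* $\pi$ maps the propositional interpretations (worlds) to $[0,1]$, and is *normalized* if it attains the value 1. Its necessity measure is

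$$N_\pi(\varphi)=1-\max\{\pi(\omega)\mid\omega\not\models\varphi\}.$$

Throughout, $\max\emptyset=0$ and $\min\emptyset=1$. A *valuation* $V$ maps literals to $[0,1]$. It is *consistent* if $\min(V(a),V(\neg a))=0$ for every atom $a$. Distributions and valuations are ordered pointwise.

A *disjunctive program* is a finite set of rules

$$\lambda:\ l_1;\dots;l_k\leftarrow l_{k+1},\dots,l_m,\mathit{not}\ l_{m+1},\dots,\mathit{not}\ l_n$$

over literals. A rule with $k=0$ is a *constraint rule*, whose head is read as $\bot$. The program is *normal* if always $k\le1$, and *positive* if *not* does not occur. We omit the weight when it is 1. Given a valuation $V$, the rule imposes on $\pi$ the condition

$$\max_{i\le k}N_\pi(l_i)\ \ge\ \min\Big(\lambda,\ \min_{k<i\le m}N_\pi(l_i),\ \min_{i>m}(1-V(l_i))\Big),\tag{1}$$

with $N_\pi(\bot)$ on the left if $k=0$. Then $V$ is a (possibilistic) *answer set* if some maximal $\pi$ satisfying all these conditions has $N_\pi(l)=V(l)$ for every literal $l$.

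It is convenient to eliminate the distributions. Call a valuation $U$ a *$V$-model* if all conditions (1) hold with $U$ in place of $N_\pi$, where $U(\bot)=0$.

**Lemma 1.** *A consistent valuation $V$ is an answer set of a disjunctive program iff it is a minimal $V$-model. Without constraint rules and classical negation, every answer set is consistent.*

See Appendix A.1. In particular, constraint rules only discard the consistent answer sets that violate them. In programs without classical negation, negative literals have degree 0 in every consistent answer set, and we ignore them.

A *clausal program* expresses weak disjunction. Its rules have the form

$$\lambda:\ e_0\leftarrow e_1,\dots,e_m,\mathit{not}\ e_{m+1},\dots,\mathit{not}\ e_n,$$

where the $e_i$ are clauses and $e_0$ may be $\bot$. A distribution $\pi$ is an answer set if it is the greatest $\rho$ that satisfies, for every rule,

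$$N_\rho(e_0)\ \ge\ \min\Big(\lambda,\ \min_{1\le i\le m}N_\rho(e_i),\ \min_{i>m}(1-N_\pi(e_i))\Big).\tag{2}$$

It is *consistent* if it is normalized. On normal programs the two definitions agree, through $V(l)=N_\pi(l)$.

### 2.2 Loops in Graphs

The *clique complex* $|G|$ of a finite graph $G$ is the space of probability vectors on its vertices whose support is a clique. A *loop instance* is a graph $G$ with an induced cycle $C$ of length at least 4. The cycle is divided into three consecutive paths $C_1,C_2,C_3$, each with at least one edge. Thus any two paths share one vertex, and no vertex lies on all three. The instance is *contractible* if $C$ is null-homotopic in $|G|$.

Let $D$ be a convex polygon whose boundary is cut, at three of its corners, into closed arcs $S_1,S_2,S_3$. A *filling* of $D$ is a triangulation whose nodes are labelled with vertices of $G$, so that:

- the labels of each triangle form a clique (repetitions are allowed);
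- every node on $S_j$ has its label in $C_j$.

Linear interpolation turns a filling into a piecewise linear map $f:D\to|G|$. On $S_j$, the support of $f$ lies in $C_j$. The next two facts are standard, and are proved for completeness in Appendix A.2.

**Lemma 2.** *For every such polygon $D$, a loop instance is contractible iff $D$ has a filling.*

**Lemma 3.** *Contractibility of loop instances is undecidable.*

Lemma 3 rests on the theorem of Novikov (1955) and Boone (1959) that some finitely presented group has an undecidable word problem.

### 2.3 Complexity Theory

We use two complete problems. Given a 3-CNF formula and two satisfying assignments, it is PSPACE-complete to decide whether they are joined by a sequence of satisfying assignments that changes one variable at a time (Gopalan et al. 2009).

A *dependency QBF* consists of a CNF formula $\psi$ over $x_1,\dots,x_n,y_1,\dots,y_m$ and sets $X_k\subseteq\{x_1,\dots,x_n\}$. It is *true* if each $y_k$ can be replaced by a Boolean function of $X_k$ so that $\psi$ becomes a tautology. Deciding this is NEXP-complete (Peterson et al. 2001).

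## 3 Characterizing Continuity

### 3.1 Selections of Answer Sets

A program may have many answer sets. We ask only that one of them can be chosen for each setting of the weights, without jumps.

**Definition 1.** In a *parametrized program* $P$, each weight is a rational constant or one of the parameters $w_1,\dots,w_d$. Substituting $w\in[0,1]^d$ gives a program $P(w)$, in which rules of weight 0 impose nothing. A *selection* on $W\subseteq[0,1]^d$ assigns to each $w\in W$ a consistent answer set of $P(w)$. The *continuity problem* asks whether $P$ has a continuous selection on $[0,1]^d$.

When no domain is mentioned, it is the whole cube. All distances are taken in the maximum norm. A selection is therefore *$L$-Lipschitz* if changing each parameter by at most $\varepsilon$ changes each degree by at most $L\varepsilon$. We write $c=(\frac12,\dots,\frac12)$ for the centre of the cube.

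**Example 1.** The airport program has the 1-Lipschitz selection $w\mapsto\{\mathit{invalid}^{w},\mathit{airport}^{1-w}\}$. The pump program has a consistent answer set for every $w$, but no continuous selection.

### 3.2 Normal Programs and Weak Disjunction

Without strong disjunction, the airport program is typical, and only inconsistency can prevent a continuous selection.

**Proposition 1 (weak disjunction).** *A parametrized clausal program $P$, and in particular a normal one, has a continuous selection iff $P(c)$ has a consistent answer set. Each such answer set is the value at $c$ of a 1-Lipschitz selection. If $P$ has no constraint rules and no classical negation, such an answer set exists.*

The proof, in Appendix A.3, starts from an answer set at $c$ and repeatedly moves its degrees away from $\frac12$.

## 4 Continuity under Strong Disjunction

Suppose that $a$ has no support other than the rule $a;b\leftarrow g$. By minimality, this rule can make $a$ as certain as $g$ only while $b$ is *strictly* less certain than $g$. A continuous selection that is committed to $a$ must therefore maintain a strict inequality. We show that one such inequality can force the selection to fill a loop.

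### 4.1 Small Perturbations of Three Weights

**Definition 2.** For a loop instance $G$, the program $P_G$ has the following rules, for $j\in\{1,2,3\}$ and all vertices $u,v$:

$$\begin{array}{rll}
w_j:& x_j\leftarrow\\
\tfrac12:& p_v\leftarrow\\
& p_v\leftarrow \{x_i\mid v\notin C_i\},\ \mathit{not}\ q_v\\
& q_v\leftarrow\mathit{not}\ p_v\\
& g\leftarrow p_v\\
& g\leftarrow\mathit{not}\ x_j\\
& a\leftarrow\mathit{not}\ x_1,\ \mathit{not}\ x_2,\ \mathit{not}\ x_3\\
& b\leftarrow p_u,\ p_v&(u\ne v\text{ non-adjacent})\\
& a;b\leftarrow g.
\end{array}$$

This program has no constraint rules, no classical negation and no positive recursion. Its answer sets can be listed explicitly.

**Lemma 4.** *Let $m_v=\min\{w_j\mid v\notin C_j\}$. The answer sets of $P_G(w)$ are exactly the valuations obtained as follows. Put $V(x_j)=w_j$, choose any degrees*

$$\tfrac12\le V(p_v)\le\max(\tfrac12,m_v),\tag{3}$$

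*and put $V(q_v)=1-V(p_v)$. Let*

$$\begin{aligned}
\alpha&=1-\max_j w_j,\\
\beta&=\max\{\min(V(p_u),V(p_v))\mid u\ne v\text{ non-adjacent}\},\\
\gamma&=\max\big(\max_vV(p_v),\ 1-\min_jw_j\big).
\end{aligned}$$

*Finally, put $V(g)=\gamma$ and let $(V(a),V(b))$ be a minimal element of $\{(\gamma,\beta),(\alpha,\gamma)\}$.*

**Proposition 2 (strong disjunction; three weights).** *Let $G$ be a loop instance.*

1. *Every $P_G(w)$ has a consistent answer set. All its answer sets satisfy $|V(z)-\frac12|\le\|w-c\|$ for every atom $z$.*
2. *If $G$ is contractible, then $P_G$ has a 1-Lipschitz selection on $[0,1]^3$.*
3. *If $G$ is not contractible, then $P_G$ has no continuous selection on any neighbourhood of $c$.*

Both results are proved in Appendix A.4. The intuition for item 3 is as follows. Lowering all three weights equally commits a selection to $a$, and away from $c$ it cannot switch to $b$ without a jump. Hence $\beta<\gamma$, which prevents two non-adjacent vertices from both having degree $\gamma$. Now raise the weights above $\frac12$ by a fixed total amount. The possible ways of doing so form a triangle, and labelling each point with a vertex of highest degree yields a filling.

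**Example 2.** If $G$ is a 4-cycle, then $|G|$ is a circle, and every selection for $P_G$ has discontinuities arbitrarily close to $c$. This is so even though, by item 1, all answer sets converge to the unique answer set of $P_G(c)$ as $w\to c$. If we add a fifth vertex adjacent to the other four, then $|G|$ becomes a disc and a 1-Lipschitz selection exists.

**Corollary 1.** *Consider programs with three parameters, one disjunctive rule with two head atoms, no constraint rules and no classical negation. It is undecidable whether such a program has a continuous selection. The same holds for 1-Lipschitz selections, and for continuous selections on some neighbourhood of $c$.*

*Proof.* For $P_G$, each of these properties is equivalent to contractibility of $G$. Apply Lemma 3. ∎

### 4.2 Sensitivity to Two Weights

In $P_G$, a complicated filling can be traced by very small differences between degrees, which is why item 2 holds. Constraint rules can force these degrees to travel all the way between 0 and 1. The size of the filling then shows up in the Lipschitz constant.

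**Definition 3.** For a loop instance $G$, the program $Q_G$ has the following rules, for $j\in\{1,2\}$ and all vertices $u,v$:

$$\begin{array}{rll}
w_j:& x_j\leftarrow\\
& p_v\leftarrow\mathit{not}\ q_v\\
& q_v\leftarrow\mathit{not}\ p_v\\
& \leftarrow p_u,\ p_v&(u\ne v\text{ non-adjacent})\\
& \leftarrow\{\mathit{not}\ p_v\mid v\text{ a vertex}\}\\
& b\leftarrow p_v,\ \mathit{not}\ x_j&(v\notin C_j)\\
& b\leftarrow p_v,\ x_j&(v\notin C_3)\\
& a;b\leftarrow\\
& \leftarrow\mathit{not}\ a.
\end{array}$$

Here the polygon is the square $[0,1]^2$, with arcs $S_1=\{w_1=0\}$, $S_2=\{w_2=0\}$ and $S_3=\{\max(w_1,w_2)=1\}$. The *$M$-grid* is its triangulation into $M\times M$ equal squares, each cut along a diagonal.

**Proposition 3 (strong disjunction; two weights).** *Let $G$ be a loop instance.*

1. *Every $Q_G(w)$ has a consistent answer set.*
2. *If $G$ is contractible, then $Q_G$ has a Lipschitz selection.*
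3. *If $Q_G$ has a continuous selection, then some $M$-grid carries a filling. If the selection is $L$-Lipschitz, one can take $M=\lfloor L\rfloor+1$.*

See Appendix A.5.

**Corollary 2.** *Consider programs with two parameters, one disjunctive rule, and constraint rules allowed. Their continuity problem is undecidable. Moreover, there is no computable function $B$ such that each of these programs of size $s$ that has a Lipschitz selection also has a $B(s)$-Lipschitz selection.*

*Proof.* By Proposition 3 and Lemma 2, $Q_G$ has a continuous selection iff $G$ is contractible. Suppose that $B$ exists, without loss of generality integer-valued, and let $s$ be the size of $Q_G$. Then $G$ is contractible iff the $(B(s)+1)$-grid carries a filling. This can be checked by trying all labellings, contrary to Lemma 3. ∎

## 5 Complexity Results

Both constructions use strong disjunction, negation-as-failure (NAF) and at least two parameters. Proposition 1 shows that the first of these is necessary. We now show the same for the other two.

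**Table 1.** The continuity problem, with constraint rules allowed. The last column bounds the Lipschitz constant needed by programs of size $s$ that have a continuous selection.

| Programs | Parameters | Continuity problem | Lipschitz constant | Reference |
|---|---|---|---|---|
| normal or clausal | unbounded | consistency of $P(c)$ | 1 | Proposition 1 |
| disjunctive, no NAF | unbounded | NEXP-complete | 1 | Propositions 4, 5 |
| disjunctive | one | PSPACE-complete | at most $2^{\mathrm{poly}(s)}$ | Propositions 6, 7 |
| disjunctive | two | undecidable | no computable bound | Corollary 2 |

Without negation-as-failure, a continuous selection cannot withdraw a choice when certain facts are added. A choice made on the basis of some facts must thus be independent of the others, as in a dependency QBF.

**Proposition 4 (positive programs; hardness).** *The continuity problem for positive disjunctive programs is NEXP-hard, even without constraint rules and classical negation.*

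**Proposition 5 (positive programs; membership).** *The continuity problem for positive disjunctive programs is in NEXP. Every continuous selection of such a program is 1-Lipschitz.*

With one parameter, a selection is a path. Finding one amounts to reachability in a graph of exponential size.

**Proposition 6 (one weight; hardness).** *The continuity problem for disjunctive programs with one parameter is PSPACE-hard, even with one disjunctive rule (and constraint rules allowed).*

**Proposition 7 (one weight; membership).** *The continuity problem for disjunctive programs with one parameter is in PSPACE. If such a program of size $s$ has a continuous selection, it has a $2^{\mathrm{poly}(s)}$-Lipschitz one.*

These four propositions are proved in Appendices A.6–A.8.

**Corollary 3.** *The continuity problem is NEXP-complete for positive disjunctive programs, and PSPACE-complete for disjunctive programs with one parameter.*

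## 6 Related Work

Two lines of research are relevant: graded semantics of logic programs, and undecidability in topology.

### 6.1 Graded Semantics of Logic Programs

The closest work is that of Bauters et al. (2015), who introduced the semantics and the two readings of disjunction. Their decision problems concern fixed weights, and lie within the second level of the polynomial hierarchy. Nicolas et al. (2006) and Nieves et al. (2013) treat negation-as-failure as a Boolean test, and our results do not address their semantics. Madrid and Ojeda-Aciego (2012) use continuity of the connectives to prove that normal residuated programs have stable models. We know of no earlier study of continuous selections of possibilistic answer sets.

Proposition 1 combines known ideas. Iterating the stable operator along an information order is the familiar route to well-founded and partial stable models (Przymusinski 1990; Fitting 1993). The order we use on $[0,1]$ is the sharpening order of De Luca and Termini (1972). The monotonicity of min, max and complement in this order goes back to Mukaidono (1975).

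### 6.2 Undecidability from Topology

The Novikov–Boone theorem implies that it is undecidable whether a map extends from a circle to a disc. Čadek et al. (2014) discuss this and prove higher-dimensional analogues. Gafni and Koutsoupias (1999) and Herlihy and Rajsbaum (1997) used contractibility to show that wait-free solvability of distributed tasks is undecidable. We borrow the division of a loop into three paths from the *loop agreement* tasks of that literature. What is new here is that minimality in a single disjunctive rule imposes such a task on the answer sets of a propositional program.

## 7 Conclusions

The gradual behaviour of the airport example extends, with Lipschitz constant 1, to all normal and clausal programs that are consistent at the centre of the weight cube. For strong disjunction, no algorithm recognizes the programs to which it extends. When constraint rules are allowed, no computable bound can replace the constant 1 either. For fixed weights, the two disjunctions differ only in the complexity of some decidable reasoning tasks. For variable weights, they fall on opposite sides of the boundary of decidability.

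With constraint rules, two parameters are the exact threshold for undecidability. Without them, one parameter is decidable and three are undecidable. We leave the case of two open.

## Appendix: Proofs

### A.1 Proof of Lemma 1

For a consistent valuation $U$, put $\pi_U(\omega)=\min\{1-U(l)\mid\omega\not\models l\}$. Some world $\omega_0$ falsifies only literals of degree 0, so $\pi_U$ is normalized. Clearly $N_{\pi_U}(l)\ge U(l)$. Changing at most one atom of $\omega_0$, so that it falsifies $l$, shows that equality holds. Hence $U\le U'$ iff $\pi_U\ge\pi_{U'}$.

Let $\pi$ be any distribution, and let $U$ be the restriction of $N_\pi$ to literals. Since $\min(N_\pi(a),N_\pi(\neg a))=1-\max\pi$, the valuation $U$ is consistent iff $\pi$ is normalized. In that case $\pi\le\pi_U$, and each of $\pi$ and $\pi_U$ satisfies (1) iff $U$ is a $V$-model.

Distributions above a normalized one are normalized, and valuations below a consistent one are consistent. The normalized maximal solutions of (1) are therefore exactly the $\pi_U$ with $U$ a consistent minimal $V$-model. This proves the first claim.

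For the second, raising $\pi$ to 1 at the world where all atoms are true does not change the necessity of any atom. So every maximal solution is normalized. ∎

### A.2 Proofs of Lemmas 2 and 3

*Lemma 2.* Let $f$ be the map of a filling. As $C_j$ is an induced path, $f$ maps $S_j$ into the arc $C_j$, and it maps the corner $S_i\cap S_j$ to the vertex $C_i\cap C_j$. So the restriction of $f$ to the boundary is homotopic to $C$. It extends over $D$, so $C$ is null-homotopic.

Conversely, suppose that $C$ is null-homotopic. A homeomorphism from the boundary of $D$ to $C$ that takes each $S_j$ to $C_j$ then extends to a continuous map $F:D\to|G|$. Let $G$ have $n$ vertices. Triangulate $D$ so finely that each coordinate of $F$ varies by less than $1/n$ on each triangle. Label each node $z$ with a vertex $v$ such that $F_v(z)\ge1/n$. All labels of a triangle lie in the support of $F$ at any one of its nodes, so they form a clique. Labels on $S_j$ lie in $C_j$. ∎

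*Lemma 3.* Fix a finite simplicial complex $K_0$ whose fundamental group has an undecidable word problem. A word computably determines a closed edge path $v_0,\dots,v_{m-1}$ that is null-homotopic iff the word is trivial. By adding steps back and forth, we may assume $m\ge3$.

Add new vertices $u_0,\dots,u_{m-1}$ and the triangles $\{u_i,v_i,v_{i+1}\}$ and $\{u_i,u_{i+1},v_{i+1}\}$, with indices modulo $m$. This attaches an annulus along the path. The resulting complex $K$ deformation retracts to $K_0$, and the cycle $u_0,\dots,u_{m-1}$ is freely homotopic to the path.

Let $G$ have the simplices of $K$ as vertices, two being adjacent if one properly contains the other. Then $|G|$ is the barycentric subdivision of $K$. The subdivided cycle is an induced cycle of length $2m$, which we cut into three paths. This instance is contractible iff the word is trivial. ∎

### A.3 Proof of Proposition 1

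Write $s\sqsubseteq t$ if $\frac12\le s\le t$ or $t\le s\le\frac12$, and extend this partial order coordinatewise. A *term* is a function built from variables and constants by min, max and $t\mapsto1-t$. These operations are 1-Lipschitz and $\sqsubseteq$-monotone, hence so is every term. The value of a term is one of its arguments or constants, or the complement of one.

Fix $w$ and $\pi$. Let $\Phi(\rho)(\omega)$ be the minimum, over the rules whose head is false in $\omega$, of one minus the right-hand side of (2). Then $\rho$ satisfies (2) iff $\rho\le\Phi(\rho)$, and $\Phi$ is $\le$-monotone. The greatest solution $\Gamma(w,\pi)$ is therefore obtained by iterating $\Phi$ from the constant distribution 1.

The iterates decrease, and take values in a finite set whose size is bounded independently of $w$ and $\pi$. A fixed number of iterations thus suffices, and every coordinate of $\Gamma$ is a term. The answer sets of $P(w)$ are the solutions of $\pi=\Gamma(w,\pi)$.

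Let $\pi^0$ be a consistent answer set of $P(c)$, and define $\pi^{k+1}(w)=\Gamma(w,\pi^k(w))$. Since $c\sqsubseteq w$,

$$\pi^0=\Gamma(c,\pi^0)\sqsubseteq\Gamma(w,\pi^0)=\pi^1(w).$$

By induction, the sequence is $\sqsubseteq$-increasing. As before, it is stationary from some index $k$ that does not depend on $w$. So $\pi^k(w)$ is an answer set of $P(w)$, its coordinates are terms in $w$, and $\pi^k(c)=\pi^0$. It is normalized, because $\pi^0$ is normalized and 1 is $\sqsubseteq$-maximal. This is the required selection. Conversely, any selection provides a consistent answer set at $c$.

Finally, the constant distribution $\frac12$ is $\sqsubseteq$-least, so iterating $\Gamma(c,\cdot)$ from it yields an answer set of $P(c)$. Without constraint rules and classical negation, the world where all atoms are true satisfies every head, and so receives the value 1. ∎

### A.4 Proofs of Lemma 4 and Proposition 2

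*Lemma 4.* We apply Lemma 1. There is no positive recursion, and $a$ and $b$ occur in no body. A minimal $V$-model therefore gives each other atom exactly the largest degree that its rules require. For $V$ itself, this means that $V(x_j)=w_j$, $V(q_v)=1-V(p_v)$, $V(g)=\gamma$ and

$$V(p_v)=\max\big(\tfrac12,\ \min(m_v,V(p_v))\big).$$

The last equation is equivalent to (3). The remaining rules require $V(a)\ge\alpha$, $V(b)\ge\beta$ and $\max(V(a),V(b))\ge\gamma$. Since $\alpha,\beta\le\gamma$, the solutions are the pairs above $(\gamma,\beta)$ or above $(\alpha,\gamma)$. ∎

*Proposition 2, item 1.* The choice $V(p_v)=\frac12$ always satisfies (3). Every vertex misses some $C_j$, and $G$ has two non-adjacent vertices. So none of the minima and maxima in Lemma 4 is empty, and the bound follows. Note also that $\beta\ge\frac12$.

*Item 2.* Take a filling of the triangle $\{\delta\in\mathbb R_{\ge0}^3\mid\sum_j\delta_j=1\}$ with sides $S_j=\{\delta_j=0\}$, and let $f$ be its map. Extend $f$ to $\mathbb R^3_{\ge0}$ by $f(t\delta)=tf(\delta)$ for $t\ge0$. The extension is continuous, and linear on the cone over each triangle of the filling. Hence $\eta f$ is 1-Lipschitz for some $\eta>0$.

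Given $w$, put $\delta_j=\max(0,w_j-\frac12)$ and

$$V_w(p_v)=\tfrac12+\eta f_v(\delta).$$

If $v\notin C_j$, then $f_v$ vanishes where $\delta_j=0$, so $\eta f_v(\delta)\le\delta_j$. This gives (3). The support of $f(\delta)$ is a clique or empty, so $\beta=\frac12$. Put $(V_w(a),V_w(b))=(\gamma,\frac12)$, and define the other degrees as in Lemma 4. All of them are 1-Lipschitz in $w$.

It remains to check that this pair is minimal. If $\delta\ne0$, then some $V_w(p_v)$ exceeds $\frac12$. If $\delta=0$ and $w\ne c$, then some $w_j$ is below $\frac12$. In both cases $\beta<\gamma$, so $(\gamma,\beta)$ is minimal. At $w=c$, both candidate pairs equal $(\frac12,\frac12)$.

*Item 3.* Let $w\mapsto V_w$ be a continuous selection on $W=\{w\mid 0<\|w-c\|\le\varepsilon\}$, where $0<\varepsilon\le\frac12$. We construct a filling.

First, $\alpha=\beta=\gamma$ is impossible on $W$. If some $w_j>\frac12$, then $\alpha<\frac12\le\gamma$. Otherwise (3) gives $V_w(p_v)=\frac12$ for all $v$, and some $w_j<\frac12$, so that $\beta=\frac12<\gamma$.

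By Lemma 4, exactly one of $V_w(a)=V_w(g)$ and $V_w(b)=V_w(g)$ therefore holds at each $w\in W$. Each equation defines a closed subset of the connected set $W$, so the same equation holds throughout. At $w=c-(\varepsilon,\varepsilon,\varepsilon)$ we have $\alpha=\gamma=\frac12+\varepsilon$, so it is the first one. Consequently,

$$\tfrac12\le\beta\le V_w(b)<\gamma\qquad\text{for all }w\in W.\tag{4}$$

Consider the triangle $D=\{c+\delta\mid\delta\ge0,\ \sum_j\delta_j=\varepsilon\}\subseteq W$, with sides $S_j=\{w_j=\frac12\}$. On $D$ we have $\gamma=\max_vV_w(p_v)$. Let $A(w)$ be the set of vertices that attain this maximum. It is a clique, since $\beta<\gamma$. If $v\in A(w)$, then $V_w(p_v)>\frac12$ by (4), and so $m_v>\frac12$ by (3). Hence $A(w)\subseteq C_j$ for $w\in S_j$.

By continuity, each $w\in D$ has an open neighbourhood in $D$ on which $A(w')\subseteq A(w)$. By the Lebesgue number lemma, $D$ has a triangulation in which every triangle lies in one of these neighbourhoods. Label each node $z$ with a member of $A(z)$. This is a filling, so $G$ is contractible by Lemma 2. ∎

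### A.5 Proof of Proposition 3

By Lemma 1, a consistent answer set has $V(x_j)=w_j$ and $V(q_v)=1-V(p_v)$, and the rules with heads $p_v$ and $q_v$ impose nothing more. Let $\beta$ be the largest degree of a body of a rule with head $b$ alone. The last constraint rule requires $V(a)=1$. The pair $(1,\beta)$ is minimal iff $\beta<1$, since otherwise $(0,1)$ lies below it.

Put $A=\{v\mid V(p_v)=1\}$. The consistent answer sets thus correspond to the vectors $(V(p_v))_v$ such that:

- the support of the vector is a clique;
- $A\ne\emptyset$;
- $A\subseteq C_j$ whenever $w\in S_j$, which is the condition $\beta<1$.

All other degrees are 1-Lipschitz functions of this vector and $w$.

*Item 1.* A point $w$ lies on at most two arcs. Take the indicator vector of a vertex that lies on all the corresponding paths.

*Item 2.* Let $f$ be the map of a filling of the square, and let $G$ have $n$ vertices. Then $V_w(p_v)=\min(1,nf_v(w))$ is Lipschitz and meets the three conditions.

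*Item 3.* Choose $M$ so that each $V_w(p_v)$ varies by less than 1 on each triangle of the $M$-grid. This is possible by uniform continuity, and $M=\lfloor L\rfloor+1$ works for an $L$-Lipschitz selection. Label each node $z$ with a vertex $v$ such that $V_z(p_v)=1$. All labels of a triangle then lie in the support at any one of its nodes, so they form a clique. Labels on $S_j$ lie in $C_j$. ∎

### A.6 Cells

The membership proofs use the following observations. Let $\Lambda$ consist of $0,\frac12,1$, the constant weights and their complements. A *cell* of a unit cube is a non-empty set obtained by fixing the relative order, including ties, of the coordinates, their complements and the elements of $\Lambda$.

Cells are faces of a hyperplane arrangement. They are convex and relatively open, and the closure of a cell is a union of cells. Each cell has a description of polynomial size and contains a rational point of polynomial size.

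**(a) Whether $V$ is a consistent answer set of $P(w)$ depends only on the cell of $(w,V)$.** Indeed, two points of a cell are related by an increasing bijection of $[0,1]$ that fixes $\Lambda$ and commutes with $t\mapsto1-t$. Such a map preserves the conditions of Lemma 1. We call a cell *good* if its points are consistent answer sets in this sense.

**(b) Models can be rounded down.** Let $Y$ be a finite set that contains 0, the weights of $P(w)$, and the numbers $1-V(l)$ for all $l$ that occur under *not*. Rounding all degrees of a $V$-model down to $Y$ gives a $V$-model, because rounding is monotone and fixes $Y$.

By (b), if $V$ is a $V$-model that is not minimal, then there is a smaller one with values in $Y$. So goodness of a cell can be tested in polynomial space.

### A.7 Proofs of Propositions 4 and 5

*Proposition 4.* Given a dependency QBF, use an atom $[\ell]$ for each literal $\ell$ over its variables, and further atoms $r_1,\dots,r_n,a,b$. The *inputs* are $a$, $b$ and all $[x_i]$ and $[\neg x_i]$. Each input $z$ has a fact $w_z:z\leftarrow$ with its own parameter. The other rules are:

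$$\begin{array}{ll}
r_i\leftarrow[x_i]\qquad r_i\leftarrow[\neg x_i]\\
{[y_k]};[\neg y_k]\leftarrow\{r_i\mid x_i\in X_k\}\\
a;b\leftarrow\{[\neg\ell]\mid\ell\in e\}&(e\text{ a clause of }\psi)\\
z\leftarrow[x_i],[\neg x_i]&(z\in Z),
\end{array}$$

where $Z$ consists of $a$, $b$ and all $[y_k]$ and $[\neg y_k]$. For a set $S$ of inputs, let $R_S$ be the classical program with these rules and the facts $S$. We show that the following are equivalent:

1. There is a continuous selection.
2. There are minimal models $M(S)$ of the programs $R_S$ such that $M(S)\subseteq M(S')$ whenever $S\subseteq S'$.
3. The dependency QBF is true.

(1 ⇒ 2). By (b), the answer set selected at the indicator vector of $S$ has values in $\{0,1\}$. It is thus a minimal model $M(S)$ of $R_S$. For $S\subseteq S'$, give the inputs in $S'\setminus S$ a common weight $\theta$ that increases from 0 to 1. By (b), each selected degree lies in $\{0,\theta,1\}$. By continuity, it equals the same one of these three functions throughout. Hence $M(S)\subseteq M(S')$.

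(2 ⇒ 1). Put

$$V_w(z)=\max_{S:\,z\in M(S)}\ \min_{z'\in S}w_{z'},$$

which is continuous in $w$. For $\theta\in\,]0,1]$, let $S_\theta$ be the set of inputs of weight at least $\theta$. Then $\{z\mid V_w(z)\ge\theta\}=M(S_\theta)$. A valuation is a model iff, for every such $\theta$, its atoms of degree at least $\theta$ form a model of $R_{S_\theta}$. So $V_w$ is a model, and it is minimal because every $M(S_\theta)$ is.

(3 ⇒ 2). Let $M(S)$ contain $S$ and every $r_i$ for which $S$ contains $[x_i]$ or $[\neg x_i]$. If $S$ contains a complementary pair, add all of $Z$, which gives the least model. Otherwise, for each $k$ such that $S$ assigns all of $X_k$, add $[y_k]$ or $[\neg y_k]$, as prescribed by the function for $y_k$. The partial assignment so obtained extends to one that satisfies $\psi$, so no rule for a clause fires. These sets are minimal models, and they increase with $S$.

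(2 ⇒ 3). In a minimal model of $R_S$, an atom $[x_i]$ or $[\neg x_i]$ is true only if it belongs to $S$. Let $S$ encode a total assignment to the $x_i$, with $a,b\notin S$. If $a\in M(S)$, then $M(S\cup\{b\})$ contains both $a$ and $b$. Deleting $a$ from it leaves a model, contrary to minimality. So $a\notin M(S)$, and likewise $b\notin M(S)$.

For each assignment $T$ to $X_k$, the set $M(T)$ contains $[y_k]$ or $[\neg y_k]$. Choose one of these as the value of $y_k$ at $T$. By monotonicity, $M(S)$ contains the literals chosen for all restrictions of $S$. If these literals together with $S$ falsified a clause, then $M(S)$ would contain $a$ or $b$. So the chosen functions make $\psi$ a tautology. ∎

*Proposition 5.* By (b), each degree in a consistent answer set equals 0, a constant weight or a parameter. On a full-dimensional cell of $[0,1]^d$, distinct functions from this list never take the same value. Each coordinate of a continuous selection therefore equals one of them throughout the cell, and hence on its closure. These finitely many closed convex sets cover the cube. Subdividing a segment accordingly shows that the selection is 1-Lipschitz.

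To decide existence, guess such a function for every literal and every full-dimensional cell. Then take one point in each cell $\tau$ of $[0,1]^d$. Check that all full-dimensional cells whose closure contains $\tau$ give the same valuation at that point, and that this valuation is a consistent answer set. By (a), the outcome does not depend on the point chosen in $\tau$. The checks succeed iff the guess defines a continuous selection, and they take exponential time. ∎

### A.8 Proofs of Propositions 6 and 7

*Proposition 6.* Let $\varphi$ be a 3-CNF formula in $n$ variables, without tautological clauses. Let $I_0$ and $I_1$ be satisfying assignments, viewed as sets of literals. Take the following rules, for all literals $\ell$ and all clauses $e$:

$$\begin{array}{lll}
w:\ x\leftarrow&\quad[\ell]\leftarrow\mathit{not}\ [\neg\ell]&\quad\leftarrow\{\mathit{not}\ [\ell]\mid\ell\in e\}\\
a;b\leftarrow&\quad b\leftarrow[\ell],\mathit{not}\ x\ \ (\ell\notin I_0)\\
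\leftarrow\mathit{not}\ a&\quad b\leftarrow[\ell],x\ \ (\ell\notin I_1).
\end{array}$$

As in A.5, the consistent answer sets correspond to points of $[0,1]^n$, which give the degrees of the positive literals. The set $A=\{\ell\mid V([\ell])=1\}$ must meet every clause, with $A\subseteq I_0$ if $w=0$ and $A\subseteq I_1$ if $w=1$. The other degrees depend continuously on the point and on $w$.

If two satisfying assignments differ in one variable, then every clause has a literal that is true in both. A sequence of such steps from $I_0$ to $I_1$, traversed along the edges of $[0,1]^n$, therefore gives a continuous selection.

Conversely, given a continuous selection, choose $0=t_0<\dots<t_k=1$ so that all degrees change by less than 1 from each $t_i$ to the next. The assignments that extend $A(t_i)$ form a subcube of satisfying assignments. Consecutive subcubes intersect, because $A(t_i)\cup A(t_{i+1})$ contains no complementary pair. The first contains $I_0$ and the last contains $I_1$, so these assignments are connected. ∎

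*Proposition 7.* Call two cells *incident* if one lies in the closure of the other. A *trail* is a sequence $\sigma_0,\dots,\sigma_k$ of good cells such that consecutive cells are incident, and such that there are points $(t_i,V_i)\in\sigma_i$ with $0=t_0<\dots<t_k=1$. We claim that a continuous selection exists iff a trail exists.

Given a trail, join consecutive points by segments. A segment from a point of a cell to a point of its closure stays in the cell, except possibly at that endpoint. So we obtain a piecewise linear selection.

Conversely, let $\sigma(w)$ be the cell of $(w,V_w)$ for a continuous selection. There are finitely many cells, so each $w$ has a neighbourhood in which every $\sigma(w')$ has $\sigma(w)$ in its closure. Call $w$ *reachable* if some finite increasing sequence from 0 to $w$ has incident consecutive cells. Applying the neighbourhood property at the supremum of the reachable points shows that this supremum is reachable and equals 1. This gives a trail.

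By the bijections used in (a), the projection of a cell to the $w$-axis is a point of $\Lambda$ or a whole open interval between consecutive points of $\Lambda$. Suitable $t_i$ therefore exist iff the first projection is $\{0\}$, the last is $\{1\}$, and at each step the projection moves to the right or remains the same open interval. A trail can thus be guessed one cell at a time in polynomial space, and Savitch's theorem gives membership in PSPACE.

A shortest trail repeats no cell, so it has length at most $2^{\mathrm{poly}(s)}$. Spacing the $t_i$ evenly within each open interval gives $t_{i+1}-t_i\ge2^{-\mathrm{poly}(s)}$, and hence the Lipschitz bound. ∎
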